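\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title[Vanishing series of squared eigenfunctions]{Rapidly convergent series of
squared Laplacian-Dirichlet eigenfunctions can vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Privat and Sigalotti proved that, on a generic domain, no nontrivial finite
combination of squared Dirichlet eigenfunctions vanishes on a set of positive
measure. We determine how far this extends to infinite series. In every
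dimension $d\ge2$ we construct smooth domains with simple spectrum, close to a
spherical shell, on which a nontrivial series with coefficients in a given
Denjoy--Carleman decay class can vanish identically if and only if the class is
not quasi-analytic. For each quasi-analytic class, the theorem of Privat and
Sigalotti remains true on a generic domain. For each of the other classes it
fails on every domain, because some nontrivial series vanishes on any prescribed
compact subset. We give two applications to the Schr\"odinger equation.
\end{abstract}

\maketitle

\section*{Introduction}

Linear independence concerns finitely many vectors at a time. A vibrating
membrane or a quantum particle, on the other hand, usually has infinitely many
active modes. When a family of functions attached to these modes is known to be
free, it is therefore natural to ask which infinite linear relations are
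excluded as well.

We study this question for the squares of the eigenfunctions
$(\phi_k)_{k\in\N}$ of the Laplacian-Dirichlet operator on a bounded domain
$\Omega\subset\R^d$. On an interval or an orthotope, the squares of the usual
eigenfunctions have a bounded biorthogonal family made of products of cosines,
so the relation
\begin{equation}\label{rel}
\sum_{k=1}^\infty c_k\,\phi_k(x)^2=0
\end{equation}
cannot hold on the whole domain for a nonzero summable sequence $c$. A
biorthogonal family also exists on an interval in the presence of a potential
(see \cite{PT}). For general domains, Privat and Sigalotti \cite{PS}, answering
a conjecture of H\'ebrard and Henrot \cite{HH}, proved the following theorem: if
$\Omega$ is a generic $\mathcal C^m$ domain and $c\neq0$ is \emph{finitely
supported}, then \eqref{rel} cannot hold on a set of positive measure. This
result belongs to a line of work that starts with the generic simplicity of the
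spectrum \cite{Mi,Uh}. Recent contributions include that of Boulard \cite{Bo} on
the averages of eigenfunctions and that of F\"urst, Hekkelman and Leimbach
\cite{FHL} on generic Riemannian metrics. The properties just mentioned are
tested on finitely many eigenfunctions at a time, and this is essential for the
analytic deformation argument of \cite{PS}. We know of no earlier genericity
theorem for the series \eqref{rel}.

The purpose of this paper is to find the exact rate of decay of $c$ up to which
the theorem of \cite{PS} holds. To a logarithmically convex sequence $M=(M_n)$
we attach the class $\ell(M)$ of the sequences $c$ such that, for some $A>0$,
\[
\sum_k|c_k|\,k^{n/d}\le A^{n+1}M_n\qquad\text{for every }n\ge0 .
\]
The class is called quasi-analytic if $\sum_n M_{n-1}/M_n=\infty$. In every
dimension $d\geq 2$ we prove three statements.
\begin{itemize}
\item There are $\mathcal C^\infty$ domains with simple spectrum, arbitrarily
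close to a spherical shell, such that, for every $M$, relation \eqref{rel} holds
\emph{on the whole domain} for some nonzero $c\in\ell(M)$ if and only if the
class is not quasi-analytic (Theorem~\ref{example}).
\item Given a quasi-analytic class, on a generic $\mathcal C^m$ domain no
nonzero $c\in\ell(M)$ satisfies \eqref{rel} on a set of positive measure
(Theorem~\ref{generic}).
\item Given a class that is not quasi-analytic, any domain and any compact
subset of it, some nonzero $c\in\ell(M)$ satisfies \eqref{rel} on that subset
(Theorem~\ref{compact}).
\end{itemize}
For instance, the words ``finitely supported'' in the theorem of \cite{PS} can
be replaced by
\begin{equation}\label{rate}
c_k=O\Big(\exp\Big(-\frac{k^{1/d}}{\log^\gamma(k+1)}\Big)\Big)
\end{equation}
when $\gamma=1$, and for no $\gamma>1$. The relations that we construct on a
whole domain use a symmetry of that domain. We do not decide whether a generic
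domain carries such a global relation in a class that is not quasi-analytic.

Most of the work goes into excluding relations. We show that this can be done by
prescribing an arbitrarily small piece of the boundary, whatever the rest of the
domain and the multiplicities of the eigenvalues (Theorem~\ref{local}). The
piece consists of a sequence of bumps that accumulate at a point $p$. By blowing
up each bump we prove that, if \eqref{rel} holds, the kernel
$\sum_kc_k\phi_k(x)\phi_k(y)$ vanishes to infinite order at $(p,p)$. This leaves
a moment problem, which quasi-analyticity solves. The idea of testing a spectral
identity against irregular or rapidly varying deformations of the boundary
appears, for finitely many eigenfunctions and infinitesimal deformations, in the
works of Henry \cite{He} and of Beauchard, Chitour, Kateb and Long \cite{BCKL}.
Quasi-analytic uniqueness is also known for series $\sum c_k\phi_k$ of the
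eigenfunctions themselves (see Ingham \cite{In}, Chernoff \cite{Ch} and,
recently, Bhowmik and Pradhan \cite{BP}). In that setting orthogonality gives
$c=0$ as soon as the sum vanishes identically. For squares, this last step is
the main difficulty.

The relations themselves are obtained from classical tools: the infinite
products used by Ingham \cite{In}, and the finite speed of propagation of waves
as exploited by Cheeger, Gromov and Taylor \cite{CGT}. We combine them with an
isometry without fixed points, as one does when localizing an equivariant trace.

Two problems for the Schr\"odinger equation lead to \eqref{rel}. If the spectrum
is simple, the time average of the position density of a state is
$\sum_k e_k\phi_k^2$, where $e_k$ is the probability of the $k$th energy level,
and one would like to recover the $e_k$ from it. Moreover, a small potential $V$
moves the $k$th eigenvalue at the rate $\int V\phi_k^2$, and one would like to
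move one eigenvalue without moving the others. On the domains of
Theorem~\ref{example} the first problem has a unique solution exactly in the
quasi-analytic classes, and the second has no solution.

In Section~\ref{indep} we fix the notations, prove the local criterion and
deduce the generic statement. Section~\ref{examples} contains the constructions
of vanishing series. The two applications are given in Section~\ref{appl}.

\section{Independence by localized perturbations}\label{indep}

\subsection{Notations and preliminary results}

We fix an integer $d\ge2$ and write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$. A
\emph{domain} is a nonempty bounded connected open subset of $\R^d$. For
$m\in\N\cup\{\infty\}$, let $\Sigma_m$ be the Baire space of domains with
$\mathcal C^m$ boundary, with the topology induced by $\mathcal C^m$
diffeomorphisms, as in \cite{PS}. A property is \emph{generic} if it holds on a
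countable intersection of open dense sets.

An \emph{eigenbasis} of a domain $\Omega$ is a real orthonormal basis
$(\phi_k)_{k\in\N}$ of $L^2(\Omega)$ with $\phi_k\in H^1_0(\Omega)$,
$-\Delta\phi_k=\lambda_k\phi_k$ and $\lambda_1\le\lambda_2\le\cdots$. Comparison
with cubes and with the free heat kernel gives
\begin{equation}\label{weyl}
C^{-1}k^{2/d}\le\lambda_k\le Ck^{2/d},\qquad \|\phi_k\|_\infty^2\le Ck .
\end{equation}
Here and below the value of $C$ may change from line to line.

For a real sequence $c$ put
\[
\mu_n(c)=\sum_k|c_k|\,k^{n/d},\qquad n\in\N_0 .
\]
We call $c\ne0$ a \emph{Carleman sequence} if all the $\mu_n(c)$ are finite and
$\sum_{n\ge1}\mu_n(c)^{-1/n}=\infty$. A domain has \emph{property $\P$} if, for
every eigenbasis and every Carleman sequence $c$, the zero set of
$\sum_kc_k\phi_k^2$ has measure zero. The series converges uniformly by
\eqref{weyl}.

A \emph{weight} is a positive sequence $M=(M_n)_{n\in\N_0}$ such that $M_0=1$
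and $M_{n-1}/M_n$ is nonincreasing. It is \emph{quasi-analytic} if
$\sum M_{n-1}/M_n=\infty$. The vector space $\ell(M)$ consists of the sequences
$c$ for which there is $A>0$ such that $\mu_n(c)\le A^{n+1}M_n$ for all $n$. It
contains the finitely supported sequences. Since $M_n^{-1/n}\ge M_{n-1}/M_n$,
every nonzero element of $\ell(M)$ is a Carleman sequence when $M$ is
quasi-analytic.

As an example, let $M^\gamma$ be defined by
$M^\gamma_n/M^\gamma_{n-1}=n\log^\gamma(n+1)$. The weight $M^1$ is
quasi-analytic, and $\ell(M^1)$ contains the sequences satisfying \eqref{rate}
with $\gamma=1$. If $1<\gamma'<\gamma$, then $M^{\gamma'}$ is not
quasi-analytic and all the elements of $\ell(M^{\gamma'})$ satisfy \eqref{rate}.

Besides standard elliptic estimates \cite{GT}, we use two uniqueness theorems.
The first is the Denjoy--Carleman theorem (see \cite[Theorem 1.3.8]{Ho}). A
function is said to be \emph{flat} at a point if it vanishes there with all its
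derivatives.

\begin{prop}\label{DC}
Let $(L_n)_{n\in\N}$ be positive and nondecreasing, with $\sum1/L_n=\infty$. Let
$G$ be smooth on an interval, with $|G^{(n)}|\le C^{n+1}L_n^n$ for all $n\in\N$.
If $G$ is flat at one point, then $G\equiv0$.
\end{prop}

The second is strong unique continuation at the boundary (see \cite{AE,KN}).

\begin{prop}\label{UC}
Let $u$ be harmonic in a connected open set whose boundary is smooth near a
boundary point $p$. If $u$ vanishes continuously on the boundary near $p$ and is
flat at $p$, then $u\equiv0$.
\end{prop}

The same conclusion holds for solutions of $-\Delta u=\lambda u$ with
$\lambda\ge0$, since $u(x)e^{t\sqrt\lambda}$ is then harmonic in $(x,t)$.

\begin{lemma}\label{QA}
Let $c$ be a Carleman sequence and write $\mu_n=\mu_n(c)$.
\begin{itemize}
\item[(i)] One has $\mu_n\le n^{2n}$ for infinitely many $n$.
\item[(ii)] Let $q\in\N_0$ and let $G$ be smooth on an interval, with
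$|G^{(n)}|\le C^{n+1}(n^n+\mu_{n+q})$ for all $n\in\N$. If $G$ is flat at one
point, then $G\equiv0$.
\item[(iii)] If $\sum c_k\phi_k^2$ vanishes on a subset of positive measure of a
domain $\Omega$, then it vanishes on $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
The indices with $\mu_n>n^{2n}$ give a finite contribution to
$\sum\mu_n^{-1/n}$, so the sum over the remaining ones diverges. This proves
(i). For the remaining indices $n>q$ we have $\mu_n^{1/(n-q)}\le C\mu_n^{1/n}$.
Hence $L_n=(\mu_{n+q}/\mu_q)^{1/n}$ satisfies $\sum1/L_n=\infty$. This sequence
is nondecreasing by H\"older's inequality, and Cauchy's condensation test gives
$\sum1/\max(n,L_n)=\infty$. Thus (ii) follows from Proposition~\ref{DC}.

For (iii), let $\dist(x,\partial\Omega)>\delta$ and $|\alpha|=n\ge1$. Apply the
interior estimates for harmonic functions to $\phi_ke^{t\sqrt{\lambda_k}}$, on
the ball of center $(x,0)$ and radius $\min(\delta,n/\sqrt{\lambda_k})$. They
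give
\[
|\partial^\alpha\phi_k(x)|\le C^n(n+\sqrt{\lambda_k})^n\|\phi_k\|_\infty .
\]
By Leibniz' rule and \eqref{weyl}, $F=\sum c_k\phi_k^2$ satisfies
$|\partial^\alpha F|\le C^{n+1}(n^n+\mu_{n+d})$ on each compact subset of
$\Omega$. Applying (ii) on segments, we see that the set where $F$ is flat is
open. It is also closed, and it contains the density points of the zero set of
$F$.
\end{proof}

\subsection{A model problem in the half-space}

We write $X=(X',X_d)$ and $\R^d_+=\{X_d>0\}$. Let $B'$ be the open unit ball of
$\R^{d-1}$, and let $B_*\subset\R^d_+$ be the closed ball of center
$(0,\dots,0,1)$ and radius $1/2$. We set $(s)_j=s(s+1)\cdots(s+j-1)$ and
$(s)_0=1$.

Let $p_0(X)=\fa_0X_d|X|^{-d}$ be the Poisson kernel of $\R^d_+$. We look for
\[
p_j(X)=X_d|X|^{2j-d}(\fa_j+\fb_j\log|X|),\qquad -\Delta p_j=p_{j-1}
\quad(j\ge1).
\]
With $\fb_0=0$, the equation amounts to
\[
-2j(2j-d)\fa_j-(4j-d)\fb_j=\fa_{j-1},\qquad -2j(2j-d)\fb_j=\fb_{j-1}.
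\]
This determines the coefficients, once we choose $\fa_{d/2}=0$ for even $d$. If
$d$ is odd or $2j<d$, then
\begin{equation}\label{coef}
\fb_j=0,\qquad \fa_j=\frac{(-1)^j\fa_0}{4^j\,j!\,(1-d/2)_j}.
\end{equation}
If $d$ is even, the numbers $(-1)^j\fb_j$ with $2j\ge d$ are nonzero and all
have the same sign.

For $\beta\in\mathcal C^\infty_c(B')$ put
\[
T_j\beta(X)=\int p_j\big(X-(Y',0)\big)\,\beta(Y')\,dY' .
\]
This function is analytic in $\R^d_+$, continuous up to the boundary and of
polynomial growth. It satisfies $-\Delta T_j\beta=T_{j-1}\beta$, where
$T_{-1}=0$. Its boundary value is $\beta$ for $j=0$ and zero for $j\ge1$. Given
$h\in\mathcal C^\infty_c(B')$ and a polynomial $P(X,Y')$, define
\[
\Phi_h[P](X)=\sum_{j\ge0}T_j\big[h\,(-\Delta_X)^jP(X,\cdot)\big](X).
\]
The sum is finite. It will describe the effect on \eqref{rel} of a small bump
with profile $h$.

\begin{lemma}\label{flat}
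For every $N\in\N$ there is a nonnegative
$h_N\in\mathcal C^\infty_c(B'\setminus\{0\})$ with the following property: if
$\deg P\le N$ and $\Phi_{h_N}[P]$ coincides with a polynomial on $B_*$, then
$P=0$.
\end{lemma}

\begin{proof}
For $\deg P\le N$ we have $\Phi_h[P](X)=O(|X|^N)$ at infinity. By analyticity, a
polynomial that coincides with $\Phi_h[P]$ on $B_*$ has degree at most $N$. So
we need the map $P\mapsto\Phi_h[P]$ to be injective from the polynomials of
degree at most $N$ to the quotient of $\mathcal C(B_*)$ by the polynomials of
degree at most $N$.

Choose a finite set $S\subset B'\setminus\{0\}$ on which no nonzero polynomial
of degree at most $N$ vanishes identically. It is enough to prove injectivity
for the measure $h=\sum_{y\in S}\delta_y$. Indeed, the maps associated with
mollifications of $h$ converge to the map associated with $h$, and injectivity
is an open condition on a finite-dimensional space.

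For this measure, writing $r_y=|X-(y,0)|$, we have
\[
\Phi_h[P]=X_d\sum_{y\in S}\big(r_y^{-d}U_y+V_y\log r_y\big),
\]
where $U_y$ and $V_y$ are the polynomials
\[
U_y=\sum_j\fa_jr_y^{2j}(-\Delta)^jP(\cdot,y),\qquad
V_y=\sum_j\fb_jr_y^{2j-d}(-\Delta)^jP(\cdot,y).
\]
Suppose that $\Phi_h[P]$ is a polynomial on $B_*$. Then it is one on the
connected set $\R^d\setminus(S\times\{0\})$. Fix $y\in S$ and drop it from the
notation. The function $X_d(r^{-d}U+V\log r)$ extends to an analytic function
$E$ near $(y,0)$. Restriction to the rays issuing from that point gives $V=0$,
hence $X_dU=r^dE$. If $d$ is odd, restriction to lines gives $U=0$. If $d$ is
even, comparison of the homogeneous Taylor components shows that $r^d$ divides
$X_dU$. It then divides $U$, because $r^2$ is irreducible over $\R$.

Write, in the unique possible way, $P(\cdot,y)=\sum_{i,l}r^{2i}H_{il}$, with
$H_{il}$ harmonic and homogeneous of degree $l$ in $X-(y,0)$. We have
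\[
r^{2j}\Delta^j(r^{2i}H_{il})=4^j(-i)_j\,(1-i-l-d/2)_j\;r^{2i}H_{il}.
\]
The numerical factor is positive for $j\le i$ and zero for $j>i$. Thus
\[
U=\sum\gamma_{il}\,r^{2i}H_{il},\qquad r^dV=\sum\gamma'_{il}\,r^{2i}H_{il}
\]
for constants $\gamma_{il},\gamma'_{il}$ that do not depend on $P$.

If $d$ is even and $2i\ge d$, then $\gamma'_{il}$ is a nonempty sum of nonzero
terms of the same sign, and $V=0$ gives $H_{il}=0$. In all the other cases, what
we know about $U$ gives $\gamma_{il}H_{il}=0$. By \eqref{coef} and the
Chu--Vandermonde identity,
\[
\gamma_{il}=\fa_0\sum_{j=0}^i\frac{(-i)_j\,(1-i-l-d/2)_j}{j!\,(1-d/2)_j}
=\fa_0\,\frac{(i+l)_i}{(1-d/2)_i}\ne0 ,
\]
so again $H_{il}=0$. Therefore $P(\cdot,y)=0$ for every $y\in S$, and $P=0$.
\end{proof}

\subsection{The effect of one bump}

For a smooth function $g$ on $\R^{d-1}$ and $r>0$, let
\[
D(g,r)=\{|x|<r,\ x_d>g(x')\},\qquad \Gamma(g,r)=\{|x|<r,\ x_d=g(x')\}.
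\]
By a \emph{relation on $D(g,r)$} we mean a sequence of triples
$(c_k,\lambda_k,u_k)$, with $c_k\in\R$ and $\lambda_k\ge0$, such that
\begin{itemize}
\item $u_k$ is bounded on $D(g,r)$, smooth up to $\Gamma(g,r)$, zero on
$\Gamma(g,r)$, and $-\Delta u_k=\lambda_ku_k$;
\item $S_L:=\sum_k|c_k|(1+\lambda_k)^L\|u_k\|_\infty^2$ is finite for every $L$;
\item $\sum_kc_ku_k^2=0$ on $D(g,r)$.
\end{itemize}
Its \emph{kernel} is $K(x,y)=\sum_kc_ku_k(x)u_k(y)$. By elliptic estimates, $K$
is smooth up to $\Gamma(g,r)$ in both variables and can be differentiated term
by term.

\begin{lemma}\label{bump}
Let $f$ be smooth, with $f(0)=0$ and $\nabla f(0)=0$. Let $r,\eta>0$, $N\in\N$
and $a=N+3$. There is $\eps_*>0$ with the following property. Suppose that
$0<\eps<\eps_*$ and
\[
g=f-\eps^a\tilde h(\cdot/\eps),\qquad 0\le\tilde h\in\mathcal C^\infty_c(B'),
\qquad\|\tilde h-h_N\|_{\mathcal C^a}\le\eps .
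\]
Then the kernel of every relation on $D(g,r)$ satisfies
\begin{equation}\label{jet}
\max_{|\alpha|+|\alpha'|\le N}|\partial_x^\alpha\partial_y^{\alpha'}K(0,0)|
\le\eta\,S_{4a}.
\end{equation}
\end{lemma}

\begin{proof}
If the statement is false, there are a sequence $\eps\to0$, functions $\tilde h$
as above and relations with $S_{4a}=1$ that violate \eqref{jet}. We omit the
index of the sequence and pass freely to subsequences. All constants are
independent of $\eps$ and $k$. Fix $\rho>0$ small, depending only on $f$ and
$r$. Since $g\le f$, we have $D(f,\rho)\subset D(g,\rho)$. For small $\eps$ we
also have $\eps B_*\subset D(f,\rho/2)$.

\smallskip
\emph{Step 1: blow-up of the kernel.}
The functions $g$ are locally bounded in $\mathcal C^a$, uniformly in $\eps$. By
the boundary Schauder estimates, $u_k|_{D(g,\rho)}$ has an extension to the ball
$\{|x|<\rho\}$ such that
\begin{equation}\label{schauder}
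\|u_k\|_{\mathcal C^{N+2}}\le C(1+\lambda_k)^a\|u_k\|_\infty .
\end{equation}
Set
\[
\sigma=\max_{|\alpha|+|\alpha'|\le N}\eps^{|\alpha|+|\alpha'|}
|\partial_x^\alpha\partial_y^{\alpha'}K(0,0)|\ \ge\ \eta\,\eps^N
\]
and, for $0\le j<a$,
\[
K_j(X,Y)=\sigma^{-1}\sum_kc_k(\eps^2\lambda_k)^j\,u_k(\eps X)\,u_k(\eps Y).
\]
By \eqref{schauder}, the difference between $K_0$ and its Taylor polynomial of
degree $N$ at the origin is $O(\eps^{N+1}/\sigma)=O(\eps)$ in $\mathcal C^{N+2}$
on bounded sets. By the choice of $\sigma$, we may thus assume that $K_0$
converges in $\mathcal C^{N+2}_{\rm loc}$ to a nonzero polynomial $\Lambda$ of
degree at most $N$.

If $2j\le N$, then $K_j=(-\Delta_X)^jK_0$ for $X\in B_*$. If $2j>N$, then
$K_j=O(\eps^{2j}/\sigma)=O(\eps)$ in $\mathcal C^2$. In both cases,
\begin{equation}\label{Kj}
K_j\to(-\Delta_X)^j\Lambda\quad\text{in }
\mathcal C^2\big(B_*\times\{|Y|\le2\}\big).
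\end{equation}
Passing to the limit in the equation and in the boundary condition, we obtain
$\Delta_X\Lambda=\Delta_Y\Lambda$ and $\Lambda(X,(Y',0))=0$. It follows that
\[
P(X,Y'):=\partial_{Y_d}\Lambda(X,(Y',0))
\]
is not the zero polynomial. Otherwise the identity
$\partial_{Y_d}^2\Lambda=(\Delta_X-\Delta_{Y'})\Lambda$ would force all the
coefficients of $\Lambda$, as a polynomial in $Y_d$, to vanish. We shall
contradict Lemma~\ref{flat} by proving that $\Phi_{h_N}[P]$ is a polynomial on
$B_*$.

\smallskip
\emph{Step 2: correctors.}
Fix a smooth domain $D$ whose intersection with $\{|x|<\rho\}$ is $D(f,\rho)$.
For $\beta\in\mathcal C^1_c(B')$, let $W_0\beta$ be the harmonic function in $D$
that equals $\beta(x'/\eps)$ on $\Gamma(f,\rho)$ and zero on the rest of
$\partial D$. For $1\le j<a$ define $W_j\beta$ by
\[
-\Delta W_j\beta=W_{j-1}\beta\ \text{ in }D,\qquad W_j\beta=0\ \text{ on }
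\partial D .
\]
The maximum principle and the global H\"older and Schauder estimates give
\begin{equation}\label{W}
\|W_j\beta\|_\infty\le C\|\beta\|_\infty,\qquad
\|W_j\beta\|_{\mathcal C^{2j,1/2}(\overline D)}
\le C\eps^{-1/2}\|\beta\|_{\mathcal C^1}.
\end{equation}
Extend $W_j\beta$ to $\R^d$ by a fixed bounded linear extension operator for
$\mathcal C^{2j,1/2}$. Let $\Pi_j\beta$ be its Taylor polynomial of degree $2j$
at $0$, and put
\[
Z_j\beta(X)=\eps^{-2j}(W_j\beta-\Pi_j\beta)(\eps X).
\]
The derivatives of $Z_j\beta$ of order at most $2j$ vanish at $0$. Those of
order $2j$ have $\frac12$-H\"older seminorm at most $C\|\beta\|_{\mathcal C^1}$.
In particular,
\begin{equation}\label{Z}
|Z_j\beta(X)|\le C\|\beta\|_{\mathcal C^1}|X|^{2j+1/2}.
\end{equation}
Moreover $-\Delta Z_j\beta=Z_{j-1}\beta$ in $\eps^{-1}D$, where $Z_{-1}=0$.

We claim that, for each fixed $\beta\in\mathcal C^\infty_c(B')$ and along a
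subsequence,
\begin{equation}\label{Zlim}
Z_j\beta\to T_j\beta+\text{a polynomial}\quad\text{uniformly on }B_*,
\qquad 0\le j<a .
\end{equation}
By the Arzel\`a--Ascoli theorem we may assume that $Z_j\beta\to\zeta_j$ locally
uniformly in $\R^d$. The limits have polynomial growth and satisfy
$-\Delta\zeta_j=\zeta_{j-1}$ in $\R^d_+$. For bounded $Y'$ we have
\[
Z_j\beta\big(Y',f(\eps Y')/\eps\big)
=\delta_{j0}\,\beta(Y')-\eps^{-2j}(\Pi_j\beta)\big(\eps Y',f(\eps Y')\big).
\]
By \eqref{W}, the derivatives of order $2j+1$ in $Y'$ of the last term are
$O(\eps^{1/2})$. Hence $\zeta_j-T_j\beta$ has polynomial boundary values. By
induction on $j$, its Laplacian is a polynomial too. There is a polynomial with
the same Laplacian and the same boundary values, as one sees by solving
recursively in powers of $X_d$. After subtracting it we are left with a harmonic
function of polynomial growth that vanishes on $\{X_d=0\}$. By odd reflection
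and Liouville's theorem, this is a polynomial. The claim is proved.

\smallskip
\emph{Step 3: removal of the smooth part.}
Let $\beta_k(Y')=u_k(\eps Y',f(\eps Y'))$ for $Y'\in B'$. Since $u_k$ vanishes
on the graph of $g$,
\begin{equation}\label{beta}
\beta_k(Y')=\eps^a\tilde h(Y')\int_0^1\partial_du_k
\big(\eps Y',f(\eps Y')-t\eps^a\tilde h(Y')\big)\,dt .
\end{equation}
Thus $\beta_k\in\mathcal C^1_c(B')$ and
$\|\beta_k\|_{\mathcal C^1}\le C\eps^a(1+\lambda_k)^a\|u_k\|_\infty$. On
$D(f,\rho)$ consider
\[
v_k=u_k-\sum_{j<a}\lambda_k^jW_j\beta_k .
\]
For $0\le i\le a$ we have
\[
(-\Delta)^iv_k=\lambda_k^iu_k-\sum_{i\le j<a}\lambda_k^jW_{j-i}\beta_k .
\]
These functions are bounded by $C(1+\lambda_k)^a\|u_k\|_\infty$, and for $i<a$
they vanish on $\Gamma(f,\rho)$. This hypersurface is smooth and does not depend
on $\eps$. Apply the local boundary $\mathcal C^{1,1/2}$ estimate to
$(-\Delta)^{a-1}v_k$, and then the Schauder estimates $a-1$ times. We get
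\[
\|v_k\|_{\mathcal C^{2a-1}(D(f,\rho/2))}\le C(1+\lambda_k)^a\|u_k\|_\infty .
\]
Now write $u_k=\tilde v_k+w_k$, where
\[
\tilde v_k=v_k+\sum_{j<a}\lambda_k^j\,\Pi_j\beta_k,\qquad
w_k(\eps X)=\sum_{j<a}(\eps^2\lambda_k)^jZ_j\beta_k(X).
\]
By \eqref{W}, \eqref{Z} and the bound on $\beta_k$,
\[
\|\tilde v_k\|_{\mathcal C^{2a-1}(D(f,\rho/2))}
+\eps^{-a}\|w_k\|_{L^\infty(\eps B_*)}\le C(1+\lambda_k)^{2a}\|u_k\|_\infty .
\]
The identity $\sum c_ku_k^2=0$ can be written
\[
2\sum c_ku_kw_k=\sum c_kw_k^2-\sum c_k\tilde v_k^2 .
\]
Recall that $S_{4a}=1$. On $\eps B_*$, the first sum on the right is therefore
$O(\eps^{2a})$. The second is bounded in $\mathcal C^{2a-1}$, so it differs from
a polynomial of degree at most $2a-2$ by $O(\eps^{2a-1})$. Set
\[
F_\eps(X)=\frac1{\eps^{a-1}\sigma}\sum_kc_k\,u_k(\eps X)\,w_k(\eps X).
\]
Since $\eps^{a-1}\sigma\ge\eta\,\eps^{2a-4}$, the distance in $\mathcal C(B_*)$
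from $F_\eps$ to the polynomials of degree at most $2a-2$ tends to zero.

\smallskip
\emph{Step 4: identification of the limit.}
By linearity and \eqref{Z},
\[
F_\eps(X)=\sum_{j<a}Z_j[\beta_{j,X}](X),\qquad
\beta_{j,X}=\frac1{\eps^{a-1}\sigma}\sum_kc_k(\eps^2\lambda_k)^j\,
u_k(\eps X)\,\beta_k .
\]
Formula \eqref{beta} gives
\[
\beta_{j,X}(Y')=\tilde h(Y')\int_0^1\partial_{Y_d}K_j
\Big(X,\big(Y',\eps^{-1}f(\eps Y')-t\eps^{a-1}\tilde h(Y')\big)\Big)\,dt .
\]
By \eqref{Kj}, this converges in $\mathcal C^1$ to
$h_N(Y')(-\Delta_X)^jP(X,Y')$, uniformly for $X\in B_*$. In view of \eqref{Z},
replacing $\beta_{j,X}$ by its limit changes $F_\eps$ by $o(1)$. The limit is a
combination of the finitely many functions $h_N(Y')Y'^{\alpha}$,
$|\alpha|\le N$, with coefficients that are polynomials in $X$. Applying
\eqref{Zlim} to each of these functions, we find that
\[
F_\eps\to\Phi_{h_N}[P]+\text{a polynomial}\quad\text{uniformly on }B_* .
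\]
By Step 3, $\Phi_{h_N}[P]$ is a polynomial on $B_*$. This is the desired
contradiction.
\end{proof}

\subsection{A local criterion and its generic consequence}

We now add one bump for each large $N$.

\begin{theorem}\label{local}
Let $\Omega_0\in\Sigma_\infty$ and $p\in\partial\Omega_0$. There is
$\Omega_1\in\Sigma_\infty$, arbitrarily close to $\Omega_0$ and equal to it
outside an arbitrarily small neighborhood of $p$, such that
$p\in\partial\Omega_1$ and every domain that coincides with $\Omega_1$ in some
neighborhood of $p$ has property $\P$.
\end{theorem}

\begin{proof}
Choose orthonormal coordinates in which $p=0$ and $\Omega_0$ is given near $0$
by $x_d>f(x')$, with $f(0)=0$ and $\nabla f(0)=0$. Fix $N_0\in\N$ and
$\eps_{N_0}\in(0,1)$, and set $f_{N_0}=f$. For $N>N_0$ define inductively
\[
b_N=\eps_N^{N+3}h_N(\cdot/\eps_N),\qquad f_N=f_{N-1}-b_N,
\]
where $\eps_N\in(0,\eps_{N-1})$ is subject to two conditions. First, it is
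smaller than the number $\eps_*$ given by Lemma~\ref{bump} for $f_{N-1}$,
$r=1/N$, $\eta=e^{-N^2}$ and $N$. Second,
\[
\|b_N\|_{\mathcal C^{N+2}}\le2^{-N}\eps_{N-1}^{N+3}.
\]
This can be achieved because the left-hand side is at most
$\eps_N\|h_N\|_{\mathcal C^{N+2}}$. Each $b_N$ vanishes near $0$, so the lemma
applies at every stage.

The function $g=f-\sum_{N>N_0}b_N$ is smooth and vanishes at $0$. It equals $f$
for $|x'|\ge\eps_{N_0}$, and $\|g-f\|_{\mathcal C^{N_0}}\le\eps_{N_0}$. We take
$N_0$ large and $\eps_{N_0}$ small, and we define $\Omega_1$ by replacing the
graph of $f$ by that of $g$. For every $N>N_0$,
\[
g=f_{N-1}-\eps_N^{N+3}\tilde h(\cdot/\eps_N),\qquad
\tilde h=h_N+\eps_N^{-N-3}\sum_{n>N}b_n(\eps_N\,\cdot).
\]
Here $0\le\tilde h\in\mathcal C^\infty_c(B')$ and
$\|\tilde h-h_N\|_{\mathcal C^{N+3}}\le\eps_N$. So \eqref{jet} holds, with
$\eta=e^{-N^2}$, for every relation on $D(g,1/N)$.

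Let $\Omega$ coincide with $\Omega_1$ near $0$. Suppose that, for some
eigenbasis of $\Omega$ and some Carleman sequence $c$, the sum
$\sum c_k\phi_k^2$ vanishes on a set of positive measure. By
Lemma~\ref{QA}(iii) it vanishes on $\Omega$. For all large $N$, the triples
$(c_k,\lambda_k,\phi_k)$ then form a relation on $D(g,1/N)$, and
$S_L\le C^{L+1}\mu_{2L+d}(c)$ by \eqref{weyl}. Consequently
\[
\max_{|\alpha|+|\alpha'|\le N}|\partial_x^\alpha\partial_y^{\alpha'}K(0,0)|
\le e^{-N^2}C^{N}\mu_{8N+24+d}(c),
\]
with $C$ independent of $N$. Let $n\to\infty$ along the indices of
Lemma~\ref{QA}(i), and let $N$ be the largest integer with $8N+24+d\le n$. As
$\mu_n(c)$ is nondecreasing in $n$, the right-hand side is at most
$e^{-N^2}C^Nn^{2n}$, which tends to zero. Thus $K$ is flat at $(0,0)$.

Fix $\alpha,\alpha'$ and put
$t_k=\partial^\alpha\phi_k(0)\,\partial^{\alpha'}\phi_k(0)$. By elliptic
estimates, $t_k$ grows at most polynomially in $k$. For every $j\in\N_0$,
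\[
\sum_kc_kt_k\lambda_k^j
=(-\Delta_x)^j\partial_x^\alpha\partial_y^{\alpha'}K(0,0)=0 .
\]
Hence $G(s)=\sum_kc_kt_k\cos(s\sqrt{\lambda_k})$ is flat at $s=0$, and
$G\equiv0$ by Lemma~\ref{QA}(ii). Let $\lambda$ be an eigenvalue and
$I=\{k\mid\lambda_k=\lambda\}$. Taking the mean value of
$G(s)\cos(s\sqrt\lambda)$ over $\R$, we get
\[
\sum_{k\in I}c_k\,\partial^\alpha\phi_k(0)\,\partial^{\alpha'}\phi_k(0)=0
\qquad\text{for all }\alpha,\alpha' .
\]
By Proposition~\ref{UC}, no nonzero element of the eigenspace is flat at $0$.
The vectors $(\partial^\alpha\phi_k(0))_{k\in I}$ therefore span $\R^I$, and
$c_k=0$ for $k\in I$. Since $\lambda$ is arbitrary, $c=0$, a contradiction.
\end{proof}

The next statement contains \cite[Corollary 7]{PS}, which is the case of
finitely supported sequences.

\begin{theorem}\label{generic}
Let $M$ be a quasi-analytic weight and $m\in\N\cup\{\infty\}$. For a generic
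$\Omega\in\Sigma_m$, every eigenbasis of $\Omega$ and every nonzero
$c\in\ell(M)$, the zero set of $\sum c_k\phi_k^2$ has measure zero.
\end{theorem}

\begin{proof}
For $A\in\N$, let $\mathcal K_A$ be the set of sequences with $\mu_0(c)=1$ and
$\mu_n(c)\le A^{n+1}M_n$ for all $n$. It is compact in $\ell^1$. Let
$\mathcal B_A$ be the set of $\Omega\in\Sigma_m$ such that \eqref{rel} holds on
$\Omega$ for some eigenbasis and some $c\in\mathcal K_A$. By
Lemma~\ref{QA}(iii), the conclusion holds outside $\bigcup_A\mathcal B_A$.

Each $\mathcal B_A$ is closed. Indeed, let $\Omega_i\to\Omega$ in $\Sigma_m$,
with $\sum_kc^i_k(\phi^i_k)^2=0$ and $c^i\in\mathcal K_A$. Pull the Dirichlet
forms back to $\Omega$ by diffeomorphisms that tend to the identity in
$\mathcal C^1$. The min-max principle shows that each eigenvalue converges. By
Rellich's theorem and a diagonal extraction, the functions $\phi_k^i$, extended
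by zero, converge in $L^2(\R^d)$ to the elements $\phi_k$ of an eigenbasis of
$\Omega$. We may also assume that $c^i\to c\in\mathcal K_A$ in $\ell^1$. The
relation then passes to the limit in $L^1(\R^d)$.

Finally, $\Sigma_\infty$ is dense in $\Sigma_m$, so Theorem~\ref{local} shows
that the domains with property $\P$ are dense. None of them lies in
$\mathcal B_A$, which therefore has empty interior.
\end{proof}

\section{Vanishing series by finite propagation}\label{examples}

\subsection{Relations on compact subsets}

Let $M$ be a weight that is not quasi-analytic, and put $t_n=M_{n-1}/M_n$. For
$\theta>0$ consider the classical product (see \cite{In} and
\cite[Section 1.3]{Ho})
\[
\psi_\theta(\tau)=\prod_{n\ge1}
\Big(\frac{\sin(\theta t_n\tau)}{\theta t_n\tau}\Big)^2,
\qquad \delta_\theta=2\theta\sum_{n\ge1}t_n<\infty .
\]
As $\theta\to0$, we have $\delta_\theta\to0$ and $\psi_\theta\to1$ locally
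uniformly. Let $\psi$ be the product of $\psi_\theta$ and an even real
polynomial. Then $\psi$ is even, and its Fourier transform is smooth and
supported in $[-\delta_\theta,\delta_\theta]$. The product defining
$\psi_\theta$ is a square. Bounding one of its two factors by
$M_n(\theta|\tau|)^{-n}$ and using the rapid decay of the other, we obtain
\begin{equation}\label{decay}
|\psi(\tau)|\le C(1+|\tau|)^{-d-1}M_n(\theta|\tau|)^{-n},
\qquad n\in\N_0,\quad\tau\in\R\setminus\{0\}.
\end{equation}
By \eqref{weyl}, the sequence $(\psi(\sqrt{\lambda_k}))_{k\in\N}$ belongs to
$\ell(M)$ for every domain.

We recall a standard consequence of the finite speed of propagation (see
\cite{CGT}).

\begin{lemma}\label{speed}
Let $\psi$ be an even function whose Fourier transform is smooth and supported
in $[-\delta,\delta]$. For a domain $\Omega$ with eigenbasis $(\phi_k)$, set
\[
K_\psi(x,y)=\sum_k\psi(\sqrt{\lambda_k})\,\phi_k(x)\phi_k(y),\qquad
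\Psi(z)=\frac1{(2\pi)^d}\int_{\R^d}\psi(|\xi|)\,e^{iz\cdot\xi}\,d\xi .
\]
If $|x-y|>\delta$, then $K_\psi(x,y)=\Psi(x-y)=0$. If
$\dist(x,\partial\Omega)>\delta$, then $K_\psi(x,y)=\Psi(x-y)$ for all
$y\in\Omega$.
\end{lemma}

\begin{proof}
The functions $K_\psi(x,y)$ and $\Psi(x-y)$ are continuous and symmetric. They
are the kernels, on $\Omega$ and on $\R^d$ respectively, of
\[
\psi(\sqrt{-\Delta})=\frac1{2\pi}\int_{-\delta}^\delta\hat\psi(t)
\cos(t\sqrt{-\Delta})\,dt .
\]
In both cases, if $u$ is a test function, $\cos(t\sqrt{-\Delta})u$ is supported
within distance $|t|$ of the support of $u$. If the support of $u$ lies at
distance more than $\delta$ from $\partial\Omega$, the free wave also solves the
Dirichlet problem for $|t|\le\delta$. The two assertions follow.
\end{proof}

This already shows that Theorem~\ref{generic} holds for no other weight.

\begin{theorem}\label{compact}
Let $M$ be a weight that is not quasi-analytic, $\Omega$ a domain and
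$E\subset\Omega$ a compact set. There is $c\in\ell(M)$ with $c_1\neq0$ such
that, for every eigenbasis, $\sum c_k\phi_k^2=0$ on $E$.
\end{theorem}

\begin{proof}
Take $\theta$ so small that $\delta_\theta<\dist(E,\partial\Omega)$ and
$\psi_\theta(\sqrt{\lambda_1})\ne0$. Let
\[
\psi(\tau)=\big(1-s(\tau^2-\lambda_1)^2\big)\psi_\theta(\tau).
\]
Since $\psi_\theta\ge0$, we can choose $s$ so that
$\int_{\R^d}\psi(|\xi|)\,d\xi=0$. Put $c_k=\psi(\sqrt{\lambda_k})$. For
$x\in E$, Lemma~\ref{speed} gives $\sum c_k\phi_k(x)^2=\Psi(0)=0$.
\end{proof}

\subsection{Relations on the whole domain}

The relations of Theorem~\ref{compact} need not persist near the boundary, and
on an orthotope with simple spectrum they cannot. We now construct domains on
which the same threshold governs the relations that hold everywhere. A spherical
shell centered at the origin is an admissible choice of $\Omega_0$ below.

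\begin{theorem}\label{example}
Let $\Omega_0\in\Sigma_\infty$ satisfy $\Omega_0=-\Omega_0$ and
$0\notin\overline{\Omega_0}$. Every neighborhood of $\Omega_0$ in
$\Sigma_\infty$ contains a domain $\Omega=-\Omega$ such that:
\begin{itemize}
\item[(i)] all the eigenvalues of $\Omega$ are simple;
\item[(ii)] $\Omega$ has property $\P$;
\item[(iii)] for every weight $M$ that is not quasi-analytic and all integers
$1\le j\le n$, there is $c\in\ell(M)$ such that
\[
\phi_j(x)^2=\sum_{k>n}c_k\,\phi_k(x)^2\qquad\text{for every }x\in\Omega .
\]
\end{itemize}
In particular, for every weight $M$, relation \eqref{rel} holds on $\Omega$ for
some nonzero $c\in\ell(M)$ if and only if $\sum M_{n-1}/M_n<\infty$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{local} at a point $p\in\partial\Omega_0$ and make the
symmetric modification near $-p$. We obtain a domain $\Omega_1=-\Omega_1$, as
close to $\Omega_0$ as we wish, such that every domain that coincides with it
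near $p$ satisfies (ii).

To obtain (i), we use the usual splitting argument within the class of symmetric
domains (compare \cite{Mi,Pe}). Take a small open ball $B$, centered on
$\partial\Omega_1$, whose closure avoids $\pm p$ and $-\overline B$. Let
$\mathcal X$ be the Fr\'echet space of smooth odd vector fields supported in
$\overline B\cup-\overline B$. For $V$ in a small open neighborhood $\mathcal V$
of $0$ in $\mathcal X$, the domain $\Omega^V=(\Id+V)(\Omega_1)$ is symmetric and
coincides with $\Omega_1$ near $p$. Its boundary meets $B$ and its closure
avoids $0$.

Suppose that $\lambda$ is a multiple eigenvalue of $\Omega^V$. Its eigenspace
contains two orthonormal functions $u_1,u_2$, each of which is even or odd. The
even function $(\partial_\nu u_1)^2-(\partial_\nu u_2)^2$ does not vanish
identically on $\partial\Omega^V\cap B$. Otherwise one of $u_1\pm u_2$ would
have zero Cauchy data on an open piece of the boundary, and would vanish. So
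there is $W\in\mathcal X$ for which the quadratic form
\[
u\mapsto-\int_{\partial\Omega^V}(\partial_\nu u)^2\,W\cdot\nu
\]
takes different values at $u_1$ and $u_2$. By Hadamard's formula (see
\cite{He}), the eigenvalues of this form on the eigenspace are the derivatives
at $t=0$ of the eigenvalue branches of $(\Id+tW)(\Omega^V)$ that start at
$\lambda$. Hence, for small $t\ne0$, the eigenvalue $\lambda$ splits into
eigenvalues of smaller multiplicity. The deformed domain corresponds to the
field $V+tW\circ(\Id+V)\in\mathcal V$.

Distinct eigenvalues of bounded index stay distinct under small perturbations.
So finitely many such steps, each arbitrarily small, make the first $n$
eigenvalues simple. The set of $V\in\mathcal V$ with this property is therefore
dense, and it is open. By Baire's theorem there are arbitrarily small $V$ for
which $\Omega=\Omega^V$ satisfies (i) and (ii).

It remains to prove (iii). By (i), $\phi_k(-x)=s_k\phi_k(x)$ with
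$s_k\in\{-1,1\}$. Choose $\theta$ so small that $\delta_\theta<2\dist(0,\Omega)$
and $\psi_\theta(\sqrt{\lambda_j})\ne0$, and let
\[
\psi(\tau)=\psi_\theta(\tau)\prod_{k\le n,\ k\ne j}(\tau^2-\lambda_k).
\]
For every $x\in\Omega$, the distance from $x$ to $-x$ exceeds $\delta_\theta$.
By Lemma~\ref{speed},
\[
0=K_\psi(x,-x)=\sum_ks_k\,\psi(\sqrt{\lambda_k})\,\phi_k(x)^2 .
\]
The sequence of coefficients belongs to $\ell(M)$. Among its first $n$ terms,
exactly the $j$th is nonzero. Dividing by that term gives (iii).
\end{proof}

A convex domain has no isometry without fixed points. On the ball, however, the
contributions of different isometries near the center can be made to cancel. The
spectrum is then not simple, and the relation below is one between squares of
Bessel functions. For the related question of the completeness of such squares,
see \cite{GGHN}.

\begin{prop}\label{ball}
Let $\Omega$ be the unit ball of $\R^d$ and let $M$ be a weight that is not
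quasi-analytic. There is $c\in\ell(M)$ with $c_1\ne0$ such that, for every
eigenbasis, $\sum c_k\phi_k^2=0$ on $\Omega$.
\end{prop}

\begin{proof}
By Siegel's theorem, two Bessel functions $J_\nu$ and $J_{\nu+l}$, with
$\nu\ge0$ rational and $l\in\N$, have no common positive zero (see
\cite[\S15.28]{Wa}). So each eigenspace is a radial function times the spherical
harmonics of one degree, and it is absolutely irreducible under $O(d)$.

Let $Q\in O(d)$ act as a rotation by $\pi/2$ on the first two coordinates and as
$-1$ on the others. For $R\in O(d)$ put $Q_R=RQR^{-1}$, and let $dR$ be the Haar
probability measure. By Schur's lemma,
\[
\int\phi_k(Q_Rx)\,dR=\chi_k\,\phi_k(x),\qquad\phi_k(-x)=s_k\,\phi_k(x).
\]
The numbers $\chi_k\in[-1,1]$ and $s_k\in\{-1,1\}$ depend only on $\lambda_k$,
and $\chi_1=s_1=1$.

Take $\psi=\psi_\theta$ with $\delta_\theta\le1/4$. The matrix $A=(\Id-Q)/2$ has
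determinant $1/2$ and singular values in $[1/\sqrt2,1]$. With $d\omega$ the
uniform probability measure on the unit sphere, define
\[
\tilde\psi(\tau)=2\int\psi\big(|A^{-T}\omega|\,\tau\big)\,d\omega .
\]
This even function satisfies \eqref{decay}, and its Fourier transform is smooth
and supported in $(-1/2,1/2)$. By a linear change of variables, the function
that Lemma~\ref{speed} associates with it is
$\tilde\Psi(z)=\int\Psi(RAR^{-1}z)\,dR$.

For every $x\in\Omega$ we have
\[
K_\psi(x,Q_Rx)=\Psi(x-Q_Rx),\qquad K_{\tilde\psi}(x,-x)=\tilde\Psi(2x).
\]
For $|x|<1/2$ this is the second assertion of Lemma~\ref{speed}. For
$|x|\ge1/2$ all four quantities vanish, because $|x-Q_Rx|\ge\sqrt2\,|x|$.
Averaging over $R$ gives $\int K_\psi(x,Q_Rx)\,dR=K_{\tilde\psi}(x,-x)$. This is
\eqref{rel} with
\[
c_k=\chi_k\,\psi(\sqrt{\lambda_k})-s_k\,\tilde\psi(\sqrt{\lambda_k}).
\]
The sequence $c$ belongs to $\ell(M)$, and $c_1\to-1$ as $\theta\to0$.
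\end{proof}

\section{Applications to the Schr\"odinger equation}\label{appl}

\subsection{Recovering the energy distribution}

Let $\Omega$ have simple spectrum and let
$z(t)=\sum_kz_ke^{-i\lambda_kt}\phi_k$ be a solution of
$i\partial_tz=-\Delta z$ with Dirichlet conditions and unit $L^2$ norm. Its
\emph{energy distribution} is the sequence $e_k=|z_k|^2$. Approximation by
finite sums shows that, in $L^1(\Omega)$,
\[
\lim_{T\to\infty}\frac1T\int_0^T|z(t)|^2\,dt=\sum_ke_k\phi_k^2=:\varrho_z .
\]

\begin{cor}
Let $M$ be a weight, and consider the solutions whose energy distribution lies
in $\ell(M)$.
\begin{itemize}
\item[(i)] Suppose that $M$ is quasi-analytic, and that $\Omega$ is either
generic in $\Sigma_m$ or given by Theorem~\ref{example}. Then the restriction of
$\varrho_z$ to any set of positive measure determines the energy distribution.
\item[(ii)] Suppose that $M$ is not quasi-analytic and that $\Omega$ is given by
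Theorem~\ref{example}. Then there are two such solutions $z,\tilde z$, with no
energy level in common, for which $\varrho_z=\varrho_{\tilde z}$ on $\Omega$.
\end{itemize}
\end{cor}

\begin{proof}
A generic domain has simple spectrum \cite{Mi,Uh,PS}. For (i), apply
Theorem~\ref{generic} or Theorem~\ref{example}(ii) to the difference of two
energy distributions. For (ii), take a nonzero $c\in\ell(M)$ that satisfies
\eqref{rel} on $\Omega$. Integration gives $\sum c_k=0$. The positive and
negative parts of $c$, divided by their common sum, are the two energy
distributions.
\end{proof}

\subsection{Moving the eigenvalues with a potential}

Let $\Omega$ have simple spectrum and let $V\in L^\infty(\Omega,\R)$. The
derivative at $\eps=0$ of the $k$th eigenvalue of $-\Delta+\eps V$ is
$\dot\lambda_k(V)=\int_\Omega V\phi_k^2$. This formula was one of the
motivations of \cite{PS}. On an orthotope with simple spectrum, a suitable
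product of cosines makes any chosen one of these derivatives nonzero and all the
others zero. The linear independence of the squares does not suffice for this.

\begin{cor}
Let $\Omega$ be given by Theorem~\ref{example}. Any finite number of the
derivatives $\dot\lambda_k(V)$ can be prescribed by a suitable
$V\in L^\infty(\Omega,\R)$. However, if $\dot\lambda_k(V)=0$ for all but
finitely many $k$, then $\dot\lambda_k(V)=0$ for every $k$.
\end{cor}

\begin{proof}
The first assertion follows from the linear independence of the $\phi_k^2$,
which is part of property $\P$. Suppose that $\dot\lambda_k(V)=0$ for $k>n$.
Multiplying the identity of Theorem~\ref{example}(iii) by $V$ and integrating,
we get $\dot\lambda_j(V)=0$ for every $j\le n$.
\end{proof}

\end{document}
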